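\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time-Limited Polling Systems:\\ A Lower Bound on Formulas for the Mean Queue Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Hanbali, de Haan, Boucherie and van Ommeren described a single server visit in time-limited and $k$-limited polling systems in closed form, and obtained the steady state by iteration. We give a lower bound on any formula that could replace this iteration. Consider $M\ge2$ time-limited queues with Poisson arrivals and exponential service times, timers and switch-over times. We prove that the mean length of a queue, as a function of $\max(M-1,2)$ of the rates, satisfies no algebraic partial differential equation, for almost all values of the other parameters. Hence a finite formula built from algebraic equations, algebraic differential equations and arbitrary analytic functions must use a function of at least $\max(M-1,2)$ arguments. The same holds for a $k$-limited queue if $M\ge3$ and the other queues are time-limited or exhaustive. When all queues are exhaustive, the mean is a rational function.
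\end{abstract}

\section{Introduction}

In a polling system one server attends to several queues in turn. Which of these systems can be solved is largely decided by the branching property~\cite{resing}. The exhaustive and gated disciplines have this property. Their mean queue lengths solve a finite linear system, and are therefore rational functions of the parameters for any number of queues~\cite{takagi}. The property is lost when a visit is cut short by a timer or after $k$ services.

Exact results for such limited disciplines mostly concern two queues. Models with exponential timers or 1-limited service have been reduced to boundary value problems~\cite{bg,cfm,saxena}, and the model with one exhaustive and one 1-limited queue has an elementary solution; see the overview in~\cite{open}. For $M$ queues, Al Hanbali, de Haan, Boucherie and van Ommeren~\cite{source} expressed the joint queue-length probability generating function (p.g.f.) at the end of a visit in terms of the one at its beginning. They later extended this to batch arrivals and phase-type service~\cite{later}. These kernel relations are explicit, but the steady state is found by iterating them. It is natural to ask whether the iteration can be carried out once and for all, at least for the mean queue length, perhaps with the help of a few new special functions. We are not aware of an earlier result that excludes this.

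In this paper we show that the special functions would need a number of arguments that grows linearly in $M$. Suppose that the switch-over times are exponential, or more generally satisfy Assumption~A below, and that the queues $Q_2,\dots,Q_M$ are time-limited or exhaustive. Let $Q_1$ be time-limited with $M\ge2$ (Theorem~\ref{th:time}), or $k$-limited with $M\ge3$ (Theorem~\ref{th:k}). We single out $\max(M-1,2)$ rates. For almost all values of the other parameters, the mean length of $Q_1$ and all its partial derivatives in these rates are algebraically independent over the rational functions. The lower bound on formulas follows (Corollary~\ref{co:formula}). For systems in which every queue is $k$-limited we obtain a weaker statement (Corollary~\ref{co:allk}).

The proof expands the mean queue length in the timer rate or the arrival rate of $Q_1$. In a suitable limit the coefficients are rational functions of the loads. New poles keep appearing in them, on hypersurfaces that point in too many directions for one differential equation to account for them. A congruence modulo a prime shows that the poles do not cancel.

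Several ingredients come from elsewhere. Excluding superpositions by excluding differential equations is the idea of Hilbert and Ostrowski~\cite{ostrowski}, and the recursion for the coefficients of a solution is due to Hurwitz~\cite{hurwitz}. Poles of series coefficients were proposed as a test of solvability by Guttmann and Enting~\cite{ge}, and used by Rechnitzer~\cite{rechnitzer} to exclude linear equations. Algebraic partial differential equations were recently excluded for the three-dimensional Ising model~\cite{ising}. Closest to queueing are the transcendence results for walks in the quarter plane~\cite{dhrs,mr}, which concern generating functions of two-dimensional walks rather than moments.

Section~\ref{sec:model} describes the model. Section~\ref{sec:red} reduces the problem to a formal power series, and Section~\ref{sec:poles} gives a criterion for such series. Section~\ref{sec:cycle} studies the cycle times. The time-limited and the $k$-limited discipline are treated in Sections~\ref{sec:time} and~\ref{sec:k}. Section~\ref{sec:formula} derives the bound on formulas, and Section~\ref{sec:conc} concludes.

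\section{Model}\label{sec:model}

A server visits the queues $Q_1,\dots,Q_M$ cyclically. Queue $Q_i$ has Poisson arrivals with rate $\lambda_i$ and exponential service times with mean $b_i$. We put $\rho_i=\lambda_ib_i$ and $\rho=\sum_i\rho_i$. A visit always ends when the queue is empty. At a time-limited queue it also ends, preemptively, when an exponential timer with rate $\alpha_i$ expires. At a $k$-limited queue it also ends after $k_i$ services. An exhaustive queue has no further rule. The switch-over from $Q_i$ takes a time $C^i$ with mean $c^i$, and $c=\sum_ic^i$. The arrival processes, service times, timers and switch-over times are independent.

\medskip\noindent{\bf Assumption A.} We have $C^i=c^i\hat C^i$, where $\hat C^i$ has a fixed distribution with mean one and a finite exponential moment. The cumulant $\kappa_p$ of $\hat C^1$ is non-zero for infinitely many primes $p$.

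\medskip
Exponential and Erlang distributions qualify. The parameters are the positive numbers $\lambda_i,b_i,c^i$ and the timer rates. We call them stable if the usual conditions (cf.~\cite{fj})
\begin{equation}\label{eq:stab}
\rho<1,\qquad \lambda_ic<(1-\rho)\bar g_i,\quad i=1,\dots,M,
\end{equation}
hold. Here $\bar g_i$ equals $1/(\alpha_ib_i)$, $k_i$ or $\infty$ for a time-limited, $k$-limited or exhaustive queue.

Let $\bar N$ be the time-average number of jobs in $Q_1$. Let $N^b$ and $N^e$ be the steady-state numbers of jobs in $Q_1$ at the beginning and end of a visit to $Q_1$, and let $\beta_1({\bf z})$ and $\gamma_1({\bf z})$ be the joint queue-length p.g.f.s at these instants. Balancing the crossings between consecutive levels gives $\E[N_1;\text{server at }Q_1]=\rho_1(\bar N+1)$. The mean cycle time is $c/(1-\rho)$. Summing the queue lengths found by the Poisson arrivals to $Q_1$ between two visits, we get
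\begin{equation}\label{eq:mean1}
\E\binom{N^b}{2}-\E\binom{N^e}{2}=\frac{\lambda_1c}{1-\rho}\big((1-\rho_1)\bar N-\rho_1\big).
\end{equation}
If $Q_1$ is time-limited, jobs are left behind only when the timer expires. This happens at rate $\alpha_1$ during a visit, so that
\begin{equation}\label{eq:mean2}
\E N^b=\frac{c}{1-\rho}\big(\alpha_1\rho_1(\bar N+1)+\lambda_1(1-\rho_1)\big).
\end{equation}
We write $F$ for the left-hand side of (\ref{eq:mean1}) if $M\ge3$, and $F=b_1\E N^b$ if $M=2$.

Put $d=\max(M-2,1)$. We regard $\bar N$ as a function of the $d+1$ variables
\begin{equation}\label{eq:x}
x=\begin{cases}
(\alpha_1,\lambda_2,\dots,\lambda_{M-1}),& Q_1\text{ time-limited},\ M\ge3,\\
(\alpha_1,\lambda_1),& Q_1\text{ time-limited},\ M=2,\\
(\lambda_1,\lambda_2,\dots,\lambda_{M-1}),& Q_1\ k\text{-limited},\ M\ge3,
\end{cases}
\end{equation}
and collect the other parameters in $y$.

An \emph{algebraic differential equation} for $f(x)$ is a non-zero polynomial relation, with complex coefficients, between $x$, $f$ and finitely many partial derivatives of $f$. We call a formal series \emph{hypertranscendental} if it satisfies no such equation. We use the same word for an analytic function that satisfies no such equation on any non-empty open subset of its domain.

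\section{Reduction to a power series}\label{sec:red}

In this section we show that it suffices to study $F$ on the boundary of the parameter region.

\subsection{Analyticity}\label{sec:an}

Here any mixture of disciplines is allowed, and of Assumption~A we use only the exponential moments. Replace $\alpha_i$ by $a_i=\alpha_ib_i$, with $a_i=0$ at a queue without a timer. A visit to $Q_i$ is a sequence of steps of exponential length with mean $b_i/(1+a_i)$. A step ends in a departure with probability $1/(1+a_i)$, and in the expiry of the timer otherwise. This description also makes sense for $b_i=0$.

Let $\Theta$ be the set of \emph{non-negative} vectors $\theta$ of parameters $\lambda_i,b_i,c^i$ and, at time-limited queues, $a_i$, that satisfy (\ref{eq:stab}). Its interior is dense in $\Theta$. The interior is also connected, since decreasing a coordinate preserves (\ref{eq:stab}).

Fix $\theta\in\Theta$. Choose $\bar\lambda_i>\lambda_i$ and $\bar b_i>b_i$ such that $\bar\rho=\sum_i\bar\lambda_i\bar b_i<1$ and $\bar\lambda_ic<(1-\bar\rho)\bar g_i$. For small $\delta>0$ and queue lengths ${\bf n}$ define
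\[
v_j({\bf n})=\exp\Big(\frac{\delta n_j}{\bar\lambda_j}+\frac{\delta}{1-\bar\rho}\sum_l\bar b_ln_l\Big),\qquad V=\sum_{j=1}^Mv_j .
\]
Let $\Gamma$ be the generator of the arrival processes. Then $\Gamma v_j=s_jv_j$ with $0\le s_j\le\delta/(1-\bar\rho)$. A departure from $Q_i$ multiplies $v_j$ by a constant $q_{ij}$. Expanding to first order in $\delta$ and using $\bar b_i>b_i$ gives
\begin{equation}\label{eq:step}
q_{ij}+b_is_j<1-{\bf 1}_{\{i=j\}}\,\delta/\bar\lambda_j .
\end{equation}
One step at $Q_i$ multiplies the mean of $v_j$ by $(q_{ij}+a_i)/(1+a_i-b_is_j)<1$. Of this factor, $\omega_{ij}=q_{ij}/(1+a_i-b_is_j)$ comes from a departure. In particular, no visit increases the mean of $v_j$.

A visit to $Q_j$ that starts with $n_j$ jobs needs at least $n_j$ steps to empty the queue. By (\ref{eq:step}), both $a_j/(1+a_j-q_{jj}-b_js_j)$ in the case of a timer and $\omega_{jj}^{k_j}$ in the $k$-limited case are at most $(1+\delta\bar g_j/\bar\lambda_j)^{-1}$. The visit therefore multiplies the mean of $v_j$ by at most
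\[
(1+\delta\bar g_j/\bar\lambda_j)^{-1}+\omega_{jj}^{n_j}.
\]
The switch-overs of a cycle multiply it by at most $1+\delta c/(1-\bar\rho)+O(\delta^2)$. Moreover, $Q_j$ does not shrink before it is visited. So for small $\delta$ the transition operator $P$ of a cycle, starting at $Q_1$, satisfies
\[
Pv_j\le(\eta+K\omega_{jj}^{n_j})v_j
\]
with constants $\eta<1$ and $K$. Since $v_j/V\le\exp(\delta n_j/\bar\lambda_j-\delta\max_ln_l/\bar\lambda_l)$, we have $\omega_{jj}^{n_j}v_j/V\to0$ as $|{\bf n}|\to\infty$. Hence $PV\le\eta'V$ outside a finite set, for some $\eta'<1$.

The empty state can be reached from every state and has a self-loop. By the geometric drift theorem \cite[Chs.~15--16]{mt}, its hitting time from the steady state has a geometric tail. By the same theorem, $P^n$ converges geometrically to the stationary projection as an operator on the space with norm $\sup|g|/V$. Thus 1 is a simple eigenvalue of $P$, and the rest of the spectrum lies in a smaller disc.

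We keep this space fixed and vary $\theta$. Let $R_i=(1+a_i-b_i\Gamma)^{-1}$, let $O_i$ be multiplication by ${\bf 1}_{\{n_i=0\}}$, and let $D_i=(I-O_i)R_iS_i$, where $S_i$ removes a job from $Q_i$ if there is one. The operator of a visit is
\begin{equation}\label{eq:visit}
(I-D_i)^{-1}\big(O_i+a_i(I-O_i)R_i\big)\qquad\text{or}\qquad(O_i+D_i)^{k_i}.
\end{equation}
Shifts are bounded operators, $R_i$ is bounded because $b_is_j<1$ for all $j$, and $\|D_i\|\le\max_j\omega_{ij}<1$. So (\ref{eq:visit}) is analytic in a complex neighbourhood of $\theta$. For small $\delta$ the same holds for the switch-over operator $\E\exp(\hat C^ic^i\Gamma)$, because $\|e^{t\Gamma}\|\le e^{t\max_js_j}$. Finally, the projection belonging to an isolated simple eigenvalue depends analytically on the operator \cite[Ch.~VII]{kato}. We have proved the following.

\begin{lemma}\label{le:an}
For every $\theta\in\Theta$, the p.g.f.s $\beta_1$ and $\gamma_1$ are jointly analytic in ${\bf z}$ and the parameters near $({\bf 1},\theta)$. In steady state, the probability that the system is non-empty at the beginning of $n$ consecutive cycles decays geometrically in $n$.
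\end{lemma}

\subsection{A slice of the boundary}

From now on $Q_2,\dots,Q_M$ are time-limited or exhaustive. The \emph{slice} is the part of $\Theta$ where
\[
a_j=c^j=0\quad(j\ge2),\qquad c^1=1,\qquad\rho_M=1/2,
\]
subject to the further conditions in this table.
\begin{center}
\begin{tabular}{llll}
$Q_1$&further conditions&$\eps$&free loads\\\hline
time-limited, $M\ge3$&$b_1=0,\ \lambda_1=1$&$a_1$&$\rho_2,\dots,\rho_{M-1}$\\
time-limited, $M=2$&none&$\alpha_1$&$\rho_1$\\
$k$-limited, $M\ge3$&$b_1=0$&$\lambda_1$&$\rho_2,\dots,\rho_{M-1}$
\end{tabular}
\end{center}
Its coordinates are $\eps$, the $d$ free loads, and the vector $b>0$ of the remaining mean service times. We will see that the Taylor coefficients of $F$ at $\eps=0$ are polynomials in $b$ whose coefficients are rational in the free loads. Setting $b=0$ then gives a formal series $F^0$.

Suppose that $F^0$ is hypertranscendental. Fix $q$ distinct monomials in $x$ and the derivatives of an unknown function. Their \emph{Wronskians} are the $q\times q$ minors of the matrix of all their partial derivatives. The monomials are linearly dependent over $\CC$ if and only if all Wronskians vanish \cite[Ch.~II]{kolchin}. So some Wronskian is non-zero for $F^0$.

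Forming a Wronskian commutes with setting $b=0$. Rescaling the variables by constants, as in $\rho_j=b_j\lambda_j$ and $a_1=b_1\alpha_1$, only multiplies it by a non-zero constant. Hence the same Wronskian of $F$ is not identically zero on $\Theta$. By Lemma~\ref{le:an}, its zeros in the interior of $\Theta$ form a null set. By Fubini's theorem, for almost every $y$ it vanishes on no open set of values of $x$. There are only countably many choices of monomials. Finally, (\ref{eq:mean1}) and (\ref{eq:mean2}) relate $F$ and $\bar N$ by an invertible affine map with coefficients rational in $x$. This gives the reduction.

\begin{lemma}\label{le:red}
If $F^0$ is defined and hypertranscendental, then $x\mapsto\bar N(x,y)$ is hypertranscendental for almost every $y$.
\end{lemma}

\section{Poles and differential equations}\label{sec:poles}

In this section we find a condition under which a series $f=\sum_nf_n\eps^n$, with coefficients in $\CC(\xi_1,\dots,\xi_d)$, is hypertranscendental in $(\eps,\xi)$.

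Let $p$ be an odd prime and $m$ a vector of $d$ non-negative integers with sum $|m|=p$. If $m_j=p$ for some $j$, put $h_m=(\xi_j^p-1)/(\xi_j-1)$. Otherwise put $h_m=\xi^m-1$, which is irreducible because the entries of $m$ have no common divisor. In both cases $h_m$ is square-free and has degree at least $p-1$. Each irreducible factor of $h_m$ has the following two properties.
\begin{itemize}
\item It vanishes at $(\zeta,\dots,\zeta)$ for some primitive $p$-th root of unity $\zeta$.
\item It divides no $\xi^{m'}-1$ with $0<|m'|\le p$ and $m'\ne m$.
\end{itemize}

\noindent{\bf Condition P.} For infinitely many primes $p$ there is an index $n=n(p)$ such that, for all $m$ with $|m|=p$, every irreducible factor of $h_m$ is a pole of $f_n$ and of none of $f_0,\dots,f_{n-1}$.

\medskip
Assume Condition~P. Then $n(p)\to\infty$, since each $f_n$ has finitely many poles. For $\nu=(\nu_0,\nu')$ write $f^{(\nu)}=(\eps\partial_\eps)^{\nu_0}\partial_\xi^{\nu'}f$. Suppose that $\mathcal P(f)=0$, where $\mathcal P$ is a non-zero polynomial in $\eps$, $\xi$ and the $f^{(\nu)}$, of least total degree in the latter. Let $\mathcal P_\nu=\partial\mathcal P/\partial f^{(\nu)}$. By minimality, the series $\mathcal P_\nu(f)$ are not all zero. Let $\eps^v$ be the lowest power that occurs in any of them, and let $\pi_\nu(\xi)$ be its coefficient in $\mathcal P_\nu(f)$. After multiplying $\mathcal P$ by a polynomial in $\xi$, we may assume that the $\pi_\nu$ are polynomials.

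Let $n>v$ and $f_{<n}=\sum_{j<n}f_j\eps^j$. Taylor's formula gives
\[
0=\mathcal P(f_{<n})+\sum_\nu\mathcal P_\nu(f_{<n})\,(f-f_{<n})^{(\nu)}+O(\eps^{2n}).
\]
Taking the coefficient of $\eps^{n+v}$, we find that
\begin{equation}\label{eq:hur}
\sum_\nu\pi_\nu n^{\nu_0}\partial_\xi^{\nu'}f_n=-[\eps^{n+v}]\,\mathcal P(f_{<n}).
\end{equation}
Let $r$ be the largest $|\nu'|$ with $\pi_\nu\ne0$, and define the non-zero polynomial
\[
\sigma(n,\xi,\eta)=\sum_{|\nu'|=r}\pi_\nu(\xi)\,n^{\nu_0}\eta^{\nu'} .
\]

Take $n=n(p)$ and an irreducible factor $\phi$ of $h_m$. Write $f_n=g/\phi^e$, where $e\ge1$ and $\phi$ is neither a zero nor a pole of $g$. Up to poles of lower order along $\phi$, the left-hand side of (\ref{eq:hur}) equals
\[
(-1)^re(e+1)\cdots(e+r-1)\,g\,\sigma(n,\xi,\nabla\phi)/\phi^{e+r}.
\]
The right-hand side has no pole along $\phi$, so $\phi$ divides $\sigma(n,\xi,\nabla\phi)$. The gradient $\nabla\phi$ is proportional to $(m_j/\xi_j)_j$, and $\sigma$ is homogeneous in $\eta$. Therefore every factor $\phi$, and hence $h_m$ itself, divides the polynomial
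\[
(\xi_1\cdots\xi_d)^r\,\sigma\big(n,\xi,(m_j/\xi_j)_j\big).
\]
Its degree in $\xi$ is bounded independently of $n$ and $m$. For large $p$ it is therefore zero, for every $m$ with $|m|=p$. A homogeneous polynomial of degree $r\le p$ that vanishes at all these $m$ is zero. Thus $\sigma(n,\cdot,\cdot)=0$ for infinitely many $n$, which contradicts $\sigma\ne0$.

\begin{lemma}\label{le:pole}
A series that satisfies Condition~P is hypertranscendental.
\end{lemma}

\section{Cycle times}\label{sec:cycle}

In this section $M\ge3$, and we locate the poles of the moments of the cycle times on the slice. Cycle $t$ consists of a switch-over $C_t$, exhaustive visits of lengths $U_{2,t},\dots,U_{M,t}$, and an instantaneous visit to $Q_1$. Its length is $X_t=C_t+\sum_jU_{j,t}$. The stationary sequence $(X_t)$ has finite moments of all orders and is not influenced by $Q_1$.

\subsection{Moments}

The time between two visits to $Q_j$ is $I_{j,t}=\sum_{i>j}U_{i,t-1}+C_t+\sum_{2\le i<j}U_{i,t}$. Write the Laplace transform of a busy period of $Q_j$ as $1-b_jH_j(s)$, so that
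\begin{equation}\label{eq:H}
\frac{H_j}{1-b_jH_j}-\rho_jH_j=s .
\end{equation}
Given all earlier visit and switch-over times, $U_{j,t}$ has transform $\exp(-\rho_jI_{j,t}H_j(s))$. Its $r$-th conditional moment is therefore $(\rho_jI_{j,t}/(1-\rho_j))^r$ plus terms of lower degree in $I_{j,t}$. The coefficients of these terms are rational in $\rho_j$ and polynomial in $b_j$, and they vanish at $b_j=0$.

Let ${\bf A}$ be the non-negative matrix with $\E[U_t\mid U_{t-1}]={\bf A}U_{t-1}+\text{const}$. It does not depend on $b$. The constant vector is positive, so ${\bf A}\E U_t<\E U_t$ and the spectral radius of ${\bf A}$ is less than one. The moments of $U_t$ of order $r$ are found from those of lower order by inverting ${\bf I}-{\bf A}^{\otimes r}$. By successive conditioning, every joint moment of the $X_t$ is then a polynomial in $b$ with coefficients rational in the loads. At $b=0$ it equals the corresponding moment of the stationary linear recursion $U_{j,t}=\rho_jI_{j,t}/(1-\rho_j)$.

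To solve this recursion put $K_{j,t}=I_{j,t}+U_{j,t}$ for $j\ge2$, and $K_{1,t}=X_{t-1}+C_t-C_{t-1}$. Then $U_{j,t}=\rho_jK_{j,t}$, $K_{M,t}=X_t$ and
\[
K_{j-1,t}=(1-\rho_j)K_{j,t}+\rho_jK_{j,t-1}.
\]
Taking generating functions of the response to a single unit switch-over, we obtain $X_t=\sum_{s\ge0}u_sC_{t-s}$, where
\[
\sum_su_sz^s=\frac1{\chi(z)},\qquad\chi(z)=\frac{\Pi(z)-z}{1-z},\qquad\Pi(z)=\prod_{j=2}^M(1-\rho_j+\rho_jz).
\]
The polynomial $\chi$ has degree $d$. It has no zeros in $|z|\le1$, because $1-\chi=(1-\Pi)/(1-z)$ has non-negative coefficients with sum $\rho<1$. Also $\chi(-1)=1/2$, because $\rho_M=1/2$. Hence
\[
\chi(z)=\frac12\prod_{j=1}^d\frac{1-\xi_jz}{1+\xi_j},\qquad|\xi_j|<1 .
\]

The $\xi_j$ are algebraic functions of the free loads. Conversely, the loads are algebraic in $\xi$, since the numbers $1-1/\rho_j$ are the zeros of $z+(1-z)\chi(z)$. So $\xi_1,\dots,\xi_d$ are algebraically independent and may serve as coordinates. By the chain rule, an invertible algebraic change of coordinates preserves hypertranscendence.

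By partial fractions,
\[
u_s=\sum_jw_j\xi_j^s,\qquad w_j=\frac{2\xi_j^{d-1}\prod_i(1+\xi_i)}{\prod_{i\ne j}(\xi_j-\xi_i)} .
\]
With $t_*=\min_it_i$, the joint cumulant of $X_{t_1},\dots,X_{t_r}$ at $b=0$ is thus
\begin{equation}\label{eq:cum}
\kappa_r\sum_{s\ge0}\prod_{i=1}^ru_{s+t_i-t_*}
=\kappa_r\sum_{j_1,\dots,j_r}\frac{\prod_iw_{j_i}\xi_{j_i}^{t_i-t_*}}{1-\xi_{j_1}\cdots\xi_{j_r}} .
\end{equation}

\subsection{Non-cancellation of the poles}

Suppose that the coefficient of $\eps^n$ in $F$ is $\E\Phi_n$, where $\Phi_n$ is a fixed polynomial in finitely many $X_t$ with coefficients in $\mathbb Q$. Then $F^0=\sum_nf_n\eps^n$ is defined. A rational number is called $p$-integral if its denominator is prime to $p$. We will verify the following for both disciplines.

\medskip\noindent{\bf Condition Q.} For every large prime $p$ there is an $n$ such that $\deg\Phi_j<p$ for $j<n$ and $\deg\Phi_n\le p$. The coefficients of the monomials of degree $p$ in $\Phi_n$ are $p$-integral, and their sum is non-zero modulo $p$.

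\medskip
Assume this, and take a large prime $p$ with $\kappa_p\ne0$. Let $\phi$ be an irreducible factor of some $h_m$ with $|m|=p$. It is neither a zero nor a pole of any $w_j$. Moments are sums of products of cumulants, so by (\ref{eq:cum}) $\phi$ is not a pole of $f_0,\dots,f_{n-1}$.

Write the part of degree $p$ of $\Phi_n$ as $\sum_{\bf t}\varphi_{\bf t}X_{t_1}\cdots X_{t_p}$. The only terms of $f_n$ that can have a pole along $\phi$ add up to
\[
\frac{\kappa_pw^mZ_m(\xi)}{1-\xi^m},\qquad Z_m(\xi)=\sum_{\bf t}\varphi_{\bf t}\sum_{j_1,\dots,j_p}\prod_i\xi_{j_i}^{t_i-t_*},
\]
where the inner sum runs over the sequences in which each $j$ occurs $m_j$ times. Let $(\zeta,\dots,\zeta)$ be a zero of $\phi$ with $\zeta$ a primitive $p$-th root of unity. Then
\[
Z_m(\zeta,\dots,\zeta)=\frac{p!}{m_1!\cdots m_d!}\,Z(\zeta),\qquad Z(z)=\sum_{\bf t}\varphi_{\bf t}z^{\sum_i(t_i-t_*)} .
\]
If $Z(\zeta)=0$, then $Z$ is the product of $1+z+\dots+z^{p-1}$ and a polynomial with $p$-integral coefficients. This gives $Z(1)\equiv0\pmod p$, contrary to Condition~Q. So $\phi$ does not divide $Z_m$, and it is a pole of $f_n$. By Assumption~A, Condition~P holds, and Lemmas~\ref{le:red} and~\ref{le:pole} give the following.

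\begin{lemma}\label{le:Q}
Under Assumption~A and Condition~Q, $x\mapsto\bar N(x,y)$ is hypertranscendental for almost every $y$.
\end{lemma}

\subsection{The first queue}

Let $Y_t$ be the number of jobs left in $Q_1$ at the end of cycle $t$. Then
\begin{equation}\label{eq:lind}
Y_t=(Y_{t-1}+A_t-G_t)^+ .
\end{equation}
Given the cycle times, the $A_t$ are independent Poisson variables with means $\lambda_1X_t$. The capacities $G_t$ are independent of each other, of the arrivals and of the cycle times. Taking $N^e=Y_0$ and $N^b=Y_0+A_1$, we get
\begin{equation}\label{eq:F}
F=\lambda_1\E[X_1Y_0]+\tfrac12\lambda_1^2\E X_1^2 .
\end{equation}

Let $Y_0^{l}\le Y_0$ be the result of starting (\ref{eq:lind}) from zero at time $-l$. If $Y_0^l\ne Y_0$, then $Y_t>0$ for all $-l<t\le0$. Put $J(A)=\E[Y_0^l\mid A]$, with $A=(A_{-l+1},\dots,A_0)$. In terms of forward differences and multi-indices $r$, Newton's formula gives
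\begin{equation}\label{eq:newton}
\E[Y_0^l\mid X]=\sum_r\frac{\Delta^rJ(0)}{r!}\prod_{-l<t\le0}(\lambda_1X_t)^{r_t}.
\end{equation}

\section{Time-limited discipline}\label{sec:time}

In this section $Q_1$ is time-limited, and we expand $F$ in its timer rate.

\medskip\noindent{\bf Case $M\ge3$.} Here $\lambda_1=1$ and $\PP(G_t=i)=\eps(1+\eps)^{-i-1}$ for $i\ge0$. Let $N=Y_{-l}+A_{-l+1}+\dots+A_0$. If $Y_0^l\ne Y_0$, then $G_t<N$ for all $-l<t\le0$. Given $N$ and the cycle times, this has probability at most $(\eps N)^l$. The moments of $N$ stay bounded as $\eps\downarrow0$ by Lemma~\ref{le:an}, so
\begin{equation}\label{eq:trunc}
\E[X_1(Y_0-Y_0^l)]\le\eps^l\,\E[X_1N^{l+1}]=O(\eps^l).
\end{equation}
To find the coefficient of $\eps^n$ in (\ref{eq:F}) we may thus replace $Y_0$ by $Y_0^l$ with $l>n$.

A visit acts on functions of the queue length as
\[
Tg(i)=\E g\big((i-G_t)^+\big)=g(0)+\sum_{j=1}^i\big(g(j)-g(0)\big)\,\eps(1+\eps)^{-(i-j+1)} .
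\]
The coefficient of $\eps^r$ in $T$ maps integer-valued polynomials to integer-valued polynomials, and raises the degree by at most $r$. By induction over the $l$ cycles, the coefficient of $\eps^n$ in $J$ is an integer-valued polynomial in $A$ of total degree at most $n+1$. Each $\eps$-derivative of $J$ is bounded on $[0,1]$ by a polynomial in $A$, so we may expand under the expectation. We obtain $\Phi_0=X_1^2/2$ and $\Phi_n=X_1\Psi_n$ for $n\ge1$, where $\Psi_n$ is the coefficient of $\eps^n$ in (\ref{eq:newton}). It has degree at most $n+1$, and the denominators of its coefficients divide $(n+1)!$.

To sum the coefficients of $\Psi_n$, take all cycle times equal to a constant $X$. Estimate (\ref{eq:trunc}) still holds. Conditioning on the first step gives $(1+\eps)Tg(i)=Tg(i-1)+\eps g(i)$ for $i\ge1$. For $g(i)=i(i+1)/2$ this says that $\E(i-G_t)^+=\eps(g(i)-Tg(i))$, which is also true for $i=0$. Substituting $i=Y_0+A_1$ and using stationarity,
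\[
\E Y_0=\eps\big(X\,\E Y_0+X+X^2/2\big),\qquad\text{so}\qquad\Psi_n(X,\dots,X)=X^n+\tfrac12X^{n+1}.
\]
Condition~Q therefore holds with $n=p-2$, the sum of the coefficients being $1/2$. Lemma~\ref{le:Q} applies.

\medskip\noindent{\bf Case $M=2$.} On the slice, $Q_2$ is empty when a visit to $Q_1$ begins, so $\beta_1$ depends on $z_1$ only. Let $\psi=\lambda_1(1-z_1)+\lambda_2(1-z_2)+(1-1/z_1)/b_1$. The kernel relation of \cite[Sec.~4]{source} reads
\[
(\eps+\psi)\gamma_1(z_1,z_2)=\psi\,\beta_1(r)+\eps\,\beta_1(z_1),
\]
where $z_1=r$ is the root of $\eps+\psi=0$ in the unit disc.

Put $z_1=1-b_1s$, $z_2=1-b_2H$ and $r=1-b_1R$, with $H=H_2(\rho_1s)$ as in (\ref{eq:H}). With $\sigma=\rho_1s+H/2$ we have
\[
\psi=\sigma-\frac{s}{1-b_1s},\qquad\frac{R}{1-b_1R}-\rho_1R=\eps+\frac H2 .
\]
Let $\tilde C$ be the Laplace transform of $\hat C^1$, and let $B(s)=\beta_1(1-b_1s)$. The switch-over and the exhaustive visit to $Q_2$ give $B(s)=\tilde C(\sigma)\gamma_1(z_1,z_2)$. Hence $B(s)=\varphi B(R)$, and $\ell=\partial_s\log B$ satisfies
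\begin{equation}\label{eq:ell}
\ell(s)=\partial_s\log\varphi+(\partial_sR)\,\ell(R),\qquad\varphi=\frac{\tilde C(\sigma)}{1+\eps(1-\tilde C(\sigma))/\psi}.
\end{equation}
By Lemma~\ref{le:an} this is an identity between power series in $(\eps,s)$.

Put $\xi=\rho_1/(1-\rho_1)$ and $s'=s-\eps/(1-2\rho_1)$. The series $\sigma$, $\psi$ and $R$ have coefficients that are polynomial in $b$ and rational in $\rho_1$. Their linear parts are
\[
2\rho_1s,\qquad-(1-2\rho_1)s,\qquad\frac{\eps}{1-2\rho_1}+\xi s',
\]
and their other terms vanish at $b=0$. So (\ref{eq:ell}) determines the coefficient of $\eps^is'^j$ in $\ell$ from coefficients of lower total degree, after a division by $1-\xi^{j+1}$. All these coefficients are polynomial in $b$ and rational in $\rho_1$. Since $F=-\ell(0)$, the series $F^0$ is defined.

At $b=0$ write $\partial_s\log\varphi=\sum_{i,j}\varphi_{ij}\eps^is'^j$. Then
\[
f_n=-\sum_{i+j=n}\frac{\varphi_{ij}\,(2\rho_1-1)^{-j}}{1-\xi^{j+1}},\qquad\varphi_{0n}=\frac{\kappa_{n+1}(-2\rho_1)^{n+1}}{n!}.
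\]
The numerators are polynomials in $\rho_1$ and $1/(1-2\rho_1)$, so as functions of $\xi$ they have poles only at $\pm1$. If $p$ is an odd prime with $\kappa_p\ne0$, every primitive $p$-th root of unity is therefore a pole of $f_{p-1}$ and of no earlier coefficient. This is Condition~P, and Lemmas~\ref{le:red} and~\ref{le:pole} apply. Together, the two cases prove our main result.

\begin{theorem}\label{th:time}
Let $M\ge2$ and let Assumption~A hold. Let $Q_1$ be time-limited, and let each other queue be time-limited or exhaustive. For almost every $y$, the mean queue length $\bar N$, as a function of the $\max(M-1,2)$ rates $x$ in (\ref{eq:x}), satisfies no algebraic differential equation on any non-empty open set of stable values of $x$.
\end{theorem}

\section{$k$-Limited discipline}\label{sec:k}

In this section $M\ge3$, $G_t=k$ and $\eps=\lambda_1$. We first prove the analogue of (\ref{eq:trunc}). Fix a stable arrival rate $\eps_0>0$, and produce the arrivals at rate $\eps$ by keeping each arrival of the $\eps_0$-system with probability $\eps/\eps_0$. Let $\tau\ge l$ be least such that $Y_{-\tau}=0$ in the $\eps_0$-system. Let $\Lambda$ be the number of its arrivals to $Q_1$ in the cycles $-\tau+1,\dots,0$. Then $\Lambda$ is at most $k\tau$ plus the value of $Y_0$ in that system, so $\Lambda$ has finite moments by Lemma~\ref{le:an}.

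The thinned queue is also empty at time $-\tau$. If $Y_0^l\ne Y_0$ in the thinned system, each of the last $l$ visits serves a job, so at least $l$ of the $\Lambda$ arrivals were kept. Hence
\[
\E[X_1(Y_0-Y_0^l)]\le(\eps/\eps_0)^l\,\E[X_1\Lambda^{l+1}]=O(\eps^l).
\]

The function $J$ is now integer-valued and does not depend on $\eps$. Each of its differences of positive order is bounded, so the Taylor remainders of (\ref{eq:newton}) are bounded by polynomials in the $X_t$. Let $\Psi_n$ be the coefficient of $\eps^n$ in (\ref{eq:newton}), with $l>n$. It is homogeneous of degree $n$, and the denominators of its coefficients divide $n!$. By (\ref{eq:F}), $\Phi_n$ is homogeneous of degree $n$, and $\Phi_n=X_1\Psi_{n-1}$ for $n\ge3$. For Condition~Q it remains to compute $\Psi_{p-1}(1,\dots,1)$ modulo $p$.

If all cycles have length one, $Y_0^l$ is distributed as the maximum of a random walk. The identity of Kac and Spitzer~\cite{spitzer} gives
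\[
\E Y_0^l=\sum_{i=1}^l\frac1i\,\E(A_1+\dots+A_i-ik)^+ .
\]
The second difference of $j\mapsto(j-ik)^+$ is the indicator of $j=ik-1$. Applying Newton's formula to each term, we find for $n\ge2$ that
\[
\Psi_n(1,\dots,1)=\frac1{n!}\sum_{i\ge1}i^{n-1}(-1)^{n-1-ik}\binom{n-2}{ik-1}.
\]

Let $n=p-1$ with $p>k+2$. The sum ends at $I=\lfloor(p-2)/k\rfloor$, and $kI=p-r$ with $2\le r\le k+1$. Modulo $p$ we have $(p-1)!\equiv-1$, $i^{p-2}\equiv1/i$ and $\binom{p-3}{j}\equiv(-1)^j(j+1)(j+2)/2$. Therefore
\[
\Psi_{p-1}(1,\dots,1)\equiv-\frac k2\sum_{i=1}^I(ik+1)=-\frac{kI(kI+k+2)}4\equiv\frac{r(k+2-r)}4\not\equiv0\pmod p .
\]
Condition~Q holds with $n=p$, and Lemma~\ref{le:Q} gives the result.

\begin{theorem}\label{th:k}
Let $M\ge3$ and $k\ge1$, and let Assumption~A hold. Let $Q_1$ be $k$-limited, and let each other queue be time-limited or exhaustive. For almost every $y$, the mean queue length $\bar N$, as a function of $x=(\lambda_1,\dots,\lambda_{M-1})$, satisfies no algebraic differential equation on any non-empty open set of stable values of $x$.
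\end{theorem}

\begin{remark}
The condition $M\ge3$ cannot be dropped. For one 1-limited and one exhaustive queue with exponential switch-over times, the solution recalled in \cite[Sec.~3.1]{open} is algebraic.
\end{remark}

We now pass to systems in which all queues are $k$-limited. Fix $k_1$ and an integer $s$, and take all monomials whose order and total degree are at most $s$. When $Q_2,\dots,Q_M$ are exhaustive, Theorem~\ref{th:k} gives a Wronskian of these monomials in $\bar N$ that is non-zero at some interior point $\theta$. In the notation of Section~\ref{sec:an},
\[
(O_j+D_j)^{k_j}=\sum_{i<k_j}D_j^iO_j+D_j^{k_j}\ \longrightarrow\ (I-D_j)^{-1}O_j\qquad(k_j\to\infty).
\]
Since $\|D_j\|<1$, the convergence is in norm and is uniform on a complex neighbourhood of $\theta$. The stationary projections, and with them $\bar N$ and its derivatives, converge as well. For large $k_2,\dots,k_M$ the point $\theta$ is therefore stable and the Wronskian is still non-zero there. By Lemma~\ref{le:an} its zeros form a null set, and Fubini's theorem gives the following.

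\begin{corollary}\label{co:allk}
Let all $M\ge3$ queues be $k$-limited, and let Assumption~A hold. For every $k_1$ and $s$ there is a $k^*$ such that, if $k_2,\dots,k_M\ge k^*$, then for almost every $y$ the function $x\mapsto\bar N(x,y)$ satisfies no algebraic differential equation whose order and total degree are at most $s$.
\end{corollary}

\section{Finite formulas}\label{sec:formula}

In this section we turn the theorems into a lower bound, by the classical method of counting derivatives~\cite{kolchin,ostrowski}. A \emph{formula of arity $r$} is a finite list of analytic functions of $x$ on a connected open set. The list starts with the coordinates and some constants. Each further function is obtained in one of two ways.
\begin{itemize}
\item[(i)] It solves a non-trivial polynomial equation in itself and its partial derivatives, whose coefficients are polynomials in the earlier functions and their derivatives.
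\item[(ii)] It results from substituting earlier functions into an arbitrary analytic function of at most $r$ variables.
\end{itemize}
Rule (i) includes arithmetic, roots of polynomials, derivatives, indefinite integrals, exponentials and logarithms. The whole formula may depend on $y$ in any way.

Let $r\le d$, and let $t(n)$ be the transcendence degree over $\CC$ of the derivatives of order at most $n$ of all functions in the list. We show by induction on the length of the list that $t(n)=O(n^d)$.

Under rule (ii), the chain rule expresses the new derivatives through the old ones and at most $\binom{n+d}{d}$ derivatives of the outer function.

Under rule (i), rank the derivatives of the new function by total order and then lexicographically. Among its equations choose one whose highest derivative $u$ has least rank, and then least degree in $u$. By minimality, the partial derivative of this equation with respect to $u$ does not vanish identically on the solution. Differentiating the equation shows that $u$ and each of its derivatives are algebraic over derivatives of lower rank and derivatives of earlier functions. To reach order $n$, the earlier functions are needed up to order $n+O(1)$. If $u$ has order $e$, the number of remaining derivatives of order at most $n$ is
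\[
\binom{n+d+1}{d+1}-\binom{n-e+d+1}{d+1}=O(n^d).
\]
This completes the induction.

A hypertranscendental function of $d+1$ variables has $\binom{n+d+1}{d+1}$ algebraically independent derivatives of order at most $n$. It therefore cannot occur in the list.

\begin{corollary}\label{co:formula}
Under the assumptions of Theorem~\ref{th:time} or Theorem~\ref{th:k}, and for almost every $y$, every formula that represents $\bar N$ on a non-empty open set of stable values of $x$ has arity at least $\max(M-1,2)$.
\end{corollary}

By Little's law, the theorems and Corollary~\ref{co:formula} also hold for the mean sojourn time in $Q_1$.

\section{Discussion and Conclusion}\label{sec:conc}

The kernel relation of~\cite{source} describes one time-limited visit with a single square root. We have shown that, under Assumption~A, the steady-state mean that it determines needs functions of at least $\max(M-1,2)$ arguments. The model has at most $4M$ parameters, so linear growth in $M$ is the most that could be true. One timer is enough to cause this: without it, and with the other queues exhaustive, the mean is rational. No such bound holds for the mean when every queue has an autonomous server. Each queue is then a single-server queue with independent interruptions, and its mean is explicit; see~\cite{saxena}.

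The bound concerns finite formulas. It does not exclude infinite series, infinite products, or definite integrals that depend on many parameters, and it says nothing against accurate approximations. Two cases remain open. Assumption~A excludes a deterministic switch-over time $C^1$, whose higher cumulants vanish. For a system in which all queues are $k$-limited with fixed limits, such as the 1-limited system, we have not proved hypertranscendence, and Corollary~\ref{co:allk} only excludes equations of bounded size when the limits are large.

\end{document}
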